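# Resolution-Free and Asymptotically Optimal Radii for Haar Wavelet Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines how large a Haar wavelet ambiguity set must be to contain the projection of an unknown density on a rectangle with confidence $1-\delta$. The set is built from $N$ independent samples by bounding the $s$-norm of the coefficient error at each scale. For $s=2$, we give radii that hold at all scales simultaneously, for every $N$, with no union bound. After normalization, they exceed the large-sample quantile needed at a single scale by at most a universal additive constant. For $1<s<2$, we prove an explicit finite-sample bound and a lower bound that matches it when $1\ll\ln(1/\delta)\ll N$. On an interval, with many cells and many samples per cell, the optimal radii save up to a factor $2^{3-2/s}$ in samples over the bounded differences inequality.**

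## I. Introduction

Distributionally robust optimization (DRO) protects a decision against every distribution in an ambiguity set. When the set is inferred from data, its size governs both the reliability and the cost of that protection. Boskos, Cortés, and Martínez [4] proposed sets of densities whose Haar coefficients lie, scale by scale, in $s$-norm balls around the empirical coefficients. Here we study the smallest radii that these balls can have.

*Literature review:* Write $L:=\ln(1/\delta)$. Building on [20], Theorem 5.2 of [4] bounds the $s$th power of the error at scale $j$, for $s\in[1,2]$, by $C_jN^{-s/2}+C_j'\sqrt{2L/N}$. A union bound then covers $J+1$ scales. Recent work on transport-based sets with several radii calibrates them numerically [14].

To our knowledge, the best published tools for this problem bound the norm itself by its mean plus a deviation. They include bounded differences [12], its refinements [16], [18], and Talagrand's inequality [9]. For $s=2$, bounded differences and a union bound give the radii

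$$\frac{2^{dj}}{N}\Big(1+\sqrt{L+\ln(J+1)}\Big)^2. \tag{1}$$

Hilbert space inequalities [15], [22] also treat one scale at a time. Sharp tails for suprema are known for distribution functions [11] and classes with polynomial covering numbers [19], but the class that arises here contains Euclidean balls of every dimension. Work on discrete distributions addresses the 1-norm [21], the $\infty$-norm [6], and expected errors in other norms [3].

*Statement of contributions:* For $s=2$, we replace (1) by $2^{dj}(\chi(\delta)+C)/N$, simultaneously for all $j$. Here $\chi(\delta)$ is the upper $\delta$-quantile of half a squared standard Gaussian, which equals $L-\frac12\ln L+O(1)$ as $\delta\to0$. This removes both the dependence on $J$ and the term of order $\sqrt L$. The term $\chi(\delta)$ is necessary even at one wavelet scale as $N\to\infty$. The constant $C$ is universal, but we do not compute it.

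For $1<s<2$, we show that the mean and the deviation combine through their $s$th powers. This holds for every density, up to a normalized error $o(\sqrt L)$ when $1\ll L\ll N$. We deduce a formula for the asymptotically optimal radius at scales with $o(N)$ cells. We also show that the radii stated in [4] fail at fine scales when $s<3/2$. For $s=1$ we claim no improvement over the classical inequalities.

## II. Preliminaries

Here we collect notation and the known results used in the proofs.

*Notation:* For $s\in[1,2)$, define $s'$ and $\kappa$ by $1/s+1/s'=1$ and $1/\kappa=1/s-1/2$. We write $a\sim b$ when $a/b\to1$. Let $G$ be a standard Gaussian, $\gamma_s:=\mathbb E|G|^s$, and

$$\mathsf Q(x):=\mathbb P(G^2/2>x)=\int_x^\infty \frac{e^{-y}}{\sqrt{\pi y}}\,dy,\qquad \chi(\delta):=\mathsf Q^{-1}(\delta).$$

The integral shows that $\mathsf Q(x+y)\le e^{-y}\mathsf Q(x)$ for $x,y\ge0$, and that $\mathsf Q(t^2)$ is comparable to $e^{-t^2}/t$ for $t\ge1$.

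*Probability theory:* Let $X_1,\dots,X_N$ be independent with law $P$ and empirical law $\widehat P$. Set $\nu:=\sqrt N(\widehat P-P)$, and write $\mu(g):=\int g\,d\mu$ for any signed measure $\mu$. We use symmetrization, Hoeffding's lemma [5], and three further results.

First, suppose that changing one sample changes $F(X_1,\dots,X_N)$ by at most $c$. Then $\operatorname{Var}F\le Nc^2/4$ [5], and Rio's refinement of McDiarmid's inequality [18] gives

$$\mathbb P(F-\mathbb EF\ge Ncy)\le \exp\big(-N(2y^2+4y^4/9)\big),\qquad y\ge0. \tag{2}$$

Second, let $F=\sup_g|\nu(g)|$ over a separable class of functions with $|g|\le1$ and variance at most $\sigma^2$. By [9, Theorems 1.1 and 1.2], applied to $\pm(g-P(g))/2$, each of the two events

$$\pm(F-\mathbb EF)>\sigma\sqrt{2x}+\sqrt{8x\,\mathbb EF/\sqrt N}+6x/\sqrt N \tag{3}$$

has probability at most $e^{-x}$.

Third, we use Kolmogorov's converse inequality [10, Lemma 8.1]. For each $\tau>0$ there is $K>0$ such that, if $|g|\le 1$ and $g$ has variance $\varsigma^2$, then

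$$\mathbb P(\nu(g)>\varsigma y)\ge e^{-(1+\tau)y^2/2}\quad\text{for } K\le y\le\varsigma\sqrt N/K. \tag{4}$$

*Haar wavelets:* Let $Q_{\boldsymbol\ell}:=\prod_{l=1}^d[0,\ell_l)$ with $\ell_l\in\mathbb N$, and let $\mathcal D_j$ be its partition into dyadic cubes of side $2^{-j}$, called cells. The orthonormal Haar system consists of the indicators $\Phi$ of the cells of $\mathcal D_0$ and the wavelet families $\Psi_j$, $j\ge0$. Each cell of $\mathcal D_j$ supports $2^d-1$ wavelets from $\Psi_j$. These have mean zero and equal $\pm2^{dj/2}$ on each child of the cell. Exactly $2^{d-1}$ of them differ in sign between any two children. We denote by $\Pi_j$ the orthogonal projection onto the span of $\Phi\cup\Psi_0\cup\dots\cup\Psi_{j-1}$, that is, the functions that are constant on the cells of $\mathcal D_j$.

## III. Problem formulation

Let $P$ have an unknown density $\rho$ on $Q_{\boldsymbol\ell}$, with coefficient vectors $\boldsymbol\alpha:=(P(\varphi))_{\varphi\in\Phi}$ and $\boldsymbol\beta_j:=(P(\psi))_{\psi\in\Psi_j}$. Replacing $P$ by $\widehat P$ gives $\widehat{\boldsymbol\alpha}$ and $\widehat{\boldsymbol\beta}_j$. As in [4], define the discrepancies

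$$f_0:=\|\boldsymbol\alpha-\widehat{\boldsymbol\alpha}\|_s^s,\qquad f_j:=\|\boldsymbol\beta_{j-1}-\widehat{\boldsymbol\beta}_{j-1}\|_s^s,\quad j\ge1.$$

The ambiguity set of [4] with radii $\varepsilon_0,\dots,\varepsilon_J$ contains $\Pi_J\rho$ exactly when $f_j\le\varepsilon_j$ for all $j\le J$. Let $\varepsilon_j^\star(\delta)$ be the smallest $\varepsilon$ such that $\mathbb P(f_j\le\varepsilon)\ge1-\delta$ for every density $\rho$.

*Problem formulation:* Determine $\varepsilon_j^\star(\delta)$, and find how much it must be enlarged to cover all scales at once.

## IV. Probabilistic guarantees for $s=2$

In this section we control all scales through one random variable. Let

$$V_j:=\sum_{I\in\mathcal D_j}\nu(I)^2,\qquad V:=\sup_{j\ge0}V_j.$$

Parseval's identity, applied to the error of the histogram on $\mathcal D_j$, gives

$$f_0+\dots+f_j=2^{dj}V_j/N. \tag{5}$$

Also, $\sqrt{V_j}=\sup_{u\in\mathcal U_j}|\nu(u)|$, where $\mathcal U_j:=\{\sum_{I\in\mathcal D_j}u_I\mathbf 1_I:\sum_I u_I^2\le1\}$.

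We first bound the mean of $\sqrt V$. The proof combines the reverse martingale behind Lévy's theorem on Brownian quadratic variation [7, Chapter VIII] with an inequality of Dubins and Schwarz [8].

**Proposition 4.1:** ***(Expected discrepancy over all scales).*** For every density and every $N$, we have $\mathbb E\sqrt V\le c_\star:=2\sqrt{1+\sqrt2}<3.2$. Moreover,

$$\mathbb P(\sqrt V\ge c_\star+r)\le\exp\big(-r^2-r^4/(9N)\big),\qquad r\ge0. \tag{6}$$

*Proof:* Take independent uniform signs $\epsilon_i$, and let $S_I:=\sum_i\epsilon_i\mathbf 1_I(X_i)$ and $M_j:=N^{-1}\sum_{I\in\mathcal D_j}S_I^2$. By symmetrization, $\mathbb E\sqrt V\le2(\mathbb E\sup_jM_j)^{1/2}$.

Condition on the samples. They are almost surely distinct, so $M_j=1$ for all large $j$. Let $\mathcal F_j$ be generated by the variables $|S_I|$ with $I\in\bigcup_{k\ge j}\mathcal D_k$. Reversing all signs in one cell of $\mathcal D_{j+1}$ preserves their joint law and fixes the generators of $\mathcal F_{j+1}$. Hence $\mathbb E[S_IS_{I'}\mid\mathcal F_{j+1}]=0$ for distinct $I,I'\in\mathcal D_{j+1}$, and so $\mathbb E[M_j\mid\mathcal F_{j+1}]=M_{j+1}$.

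The gaps $\Gamma_j:=\sup_{k\ge j}M_k-M_j$ vanish for large $j$ and satisfy $\Gamma_j=(\Gamma_{j+1}-(M_j-M_{j+1}))_+$. Thus $\mathbb E\Gamma_j^2\le\mathbb E\Gamma_{j+1}^2+\mathbb E(M_j-M_{j+1})^2$. Summing over $j$,

$$\mathbb E\Gamma_0^2\le\operatorname{Var}M_0\le\frac4{N^2}\binom N2\le2.$$

It follows that $\mathbb E\sup_jM_j=1+\mathbb E\Gamma_0\le1+\sqrt2$. Finally, changing one sample changes $\sqrt V$ by at most $\sqrt{2/N}$, so (2) gives (6). ∎

Next we remove the shift $c_\star$ from (6). We localize near the largest variance, as in [17], [19], and gain the factor $1/t$ by exponential tilting, as in [2]. The key observation is that the scales of nearly maximal variance all share one binomial fluctuation.

**Theorem 4.2:** ***(Coefficient concentration at all scales).*** There is a universal constant $C_0\geq 1$ such that, for all $d$, $\boldsymbol\ell$, $\rho$, $N$, and $t\ge0$,

$$\mathbb P(V>t^2)\le C_0\,\mathsf Q(t^2).$$

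*Proof:* It suffices to prove the bound $Ce^{-t^2}/t$ for $t$ above a universal threshold. Throughout, $C$ denotes universal constants, and $o(\cdot)$ refers to $t\to\infty$, uniformly in everything else.

*Step 1: Small samples.* If $N\le t^{5/2}$, take $r=t-c_\star$ in (6). Then $r^2+r^4/(9N)\ge t^2+\ln t$ for large $t$, as required. We may therefore assume $N>t^{5/2}$, so that $t/\sqrt N=o(1)$.

*Step 2: Noncritical scales.* Fix $\eta:=10^{-3}$. Call $j$ *critical* if two cells of $\mathcal D_j$ each have mass at least $1/2-\eta$.

The largest variance over $\mathcal U_j$ is the top eigenvalue $\omega$ of $\operatorname{diag}(p)-pp^\top$, where $p_I:=P(I)$. We bound it as one bounds a graph Laplacian [1]. If $\omega>0$, a corresponding eigenvector $u$ is nonconstant. Let $u_I$ and $u_{I'}$ be its largest and smallest entries. Then

$$\omega u_I=p_I\sum_{I''}p_{I''}(u_I-u_{I''})\le p_I(1-p_I)(u_I-u_{I'}),$$

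and likewise $-\omega u_{I'}\le p_{I'}(1-p_{I'})(u_I-u_{I'})$. Adding these gives $\omega\le p_I(1-p_I)+p_{I'}(1-p_{I'})$. For noncritical $j$, this is at most $1/2-\eta^2$.

Apply (3) with $x=t^2+\ln t$ to the union of the noncritical classes $\mathcal U_j$. By Proposition 4.1, outside an event of probability at most $e^{-t^2}/t$,

$$\sup_{j\text{ noncritical}}\sqrt{V_j}\le c_\star+\sqrt{(1-2\eta^2)x}+o(t)<t.$$

*Step 3: Critical scales.* From now on, $j$ ranges over the critical scales, and we assume there is at least one. Let $A_j,B_j$ be the two large cells and $R_j$ the complement of their union, so that $P(R_j)\le2\eta$.

A large cell of a finer critical scale must lie in $A_j$ or $B_j$. Two of them cannot lie in the same one, because $1-2\eta>1/2+\eta$. We can thus label the cells so that $A_j$ and $B_j$ decrease with $j$. The sets $R_j$ then increase to a set $R$ with $P(R)\le2\eta$.

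Let $g=1$ on the coarsest $A_j$ and $g=-1$ elsewhere. Then $|P(g)|\le2\eta$, and each of the sets $\{g=\pm1\}\setminus R$ has mass at least $1/2-\eta$. For a signed measure $\mu$, define the seminorms

$$[\mu]_j^2:=\mu(R_j)^2+2\sum_{I\in\mathcal D_j,\ I\subset R_j}\mu(I)^2.$$

Since $\nu(A_j)+\nu(B_j)=-\nu(R_j)$, we have

$$2V_j=\big(\nu(g)-\nu(g\mathbf 1_{R_j})\big)^2+[\nu]_j^2.$$

Put $\lambda:=\sqrt2\,t$ and

$$H:=\sup_j\big\{-\lambda\nu(g\mathbf 1_{R_j})+\min([\nu]_j^2,\lambda^2)\big\},\qquad T:=\lambda\nu(g)-\lambda^2+H.$$

Note that $\sqrt{\lambda^2-w}\ge\lambda-w/\lambda$ for $w\in[0,\lambda^2]$. Hence $V_j>t^2$ implies either $T\ge0$ or the same inequality with $g$ replaced by $-g$. The argument below applies to both signs, so it remains to bound $\mathbb P(T\ge0)$.

*Step 4: Tilting.* Let $\mathcal E$ be the event that at least $N/2$ samples fall outside $R$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le e^{-N/3}\le e^{-t^2}/t$.

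Set $h:=\lambda/\sqrt N=o(1)$ and $d\widetilde P:=e^{hg}dP/P(e^{hg})$. We write $\widetilde{\mathbb P}$ and $\widetilde{\mathbb E}$ when the samples have law $\widetilde P$. By Hoeffding's lemma,

$$\frac{d\mathbb P}{d\widetilde{\mathbb P}}\le e^{\lambda^2/2-\lambda\nu(g)}=e^{-t^2}e^{H}e^{-T}.$$

Under $\widetilde{\mathbb P}$, condition on which samples fall in $R$ and on their positions. This determines $H$ and $\mathcal E$. On $\mathcal E$, the variable $T$ is then a constant plus $2h$ times a binomial variable with at least $N/2$ trials and success probability in $[1/3,2/3]$. Each atom of that binomial is at most $C/\sqrt N$. The conditional mean of $e^{-T}\mathbf 1_{\{T\ge0\}}$ is therefore at most $CN^{-1/2}\sum_{k\ge0}e^{-2hk}\le C/t$. Consequently,

$$\mathbb P(\{T\ge0\}\cap\mathcal E)\le \frac{Ce^{-t^2}}{t}\,\widetilde{\mathbb E}e^H. \tag{7}$$

*Step 5: The bound $\widetilde{\mathbb E}e^H\le C$.* Write $\nu=\widetilde\nu+\mu$, with $\widetilde\nu:=\sqrt N(\widehat P-\widetilde P)$ and $\mu:=\sqrt N(\widetilde P-P)$. We have $d\mu/d\widetilde P=\lambda(g-P(g)+O(h))$. For large $t$, this gives $|d\mu/d\widetilde P-\lambda g|\le3\eta\lambda$, and also $\widetilde P(R)\le3\eta$. Hence

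$$\mu(g\mathbf 1_{R_j})\ge(1-3\eta)\lambda\widetilde P(R_j),\qquad 2[\mu]_j^2\le6(1+3\eta)^2\lambda^2\widetilde P(R_j)^2\le19\eta\lambda^2\widetilde P(R_j).$$

Using $[\nu]_j^2\le2[\widetilde\nu]_j^2+2[\mu]_j^2$, we obtain $H\le H_1+H_2$, where

$$H_1:=\sup_j\Big\{-\lambda\widetilde\nu(g\mathbf 1_{R_j})-\tfrac45\lambda^2\widetilde P(R_j)\Big\},\qquad H_2:=\min(2W^2,\lambda^2),\qquad W:=\sup_j[\widetilde\nu]_j.$$

The variable $H_1$ depends only on the point process of samples in $R$. Compare this process with a Poisson process of intensity $N\widetilde P$ on $R$. At a configuration of $k$ points, the ratio of the two laws is

$$\frac{\mathbb P\big(\mathrm{Poisson}(N\widetilde P(R^c))=N-k\big)}{\mathbb P(\mathrm{Poisson}(N)=N)}\le C,$$

by Stirling's formula. For the Poisson process and measurable $S\subset R$, the logarithm of the mean of $\exp(-\frac32\lambda\widetilde\nu(g\mathbf 1_S))$ is

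$$N\int_S\big(e^{-3hg/2}-1+\tfrac32hg\big)d\widetilde P=\big(\tfrac98+o(1)\big)\lambda^2\widetilde P(S)\le\tfrac65\lambda^2\widetilde P(S).$$

Since the $R_j$ increase, $\exp(-\frac32\lambda\widetilde\nu(g\mathbf 1_{R_j})-\frac65\lambda^2\widetilde P(R_j))$ is a supermartingale in the Poisson model, with mean at most one. Its maximal inequality and the comparison above yield

$$\widetilde{\mathbb P}(H_1>y)\le Ce^{-3y/2},\qquad y\ge0. \tag{8}$$

For $H_2$, the Dvoretzky–Kiefer–Wolfowitz inequality [11] for the nested sets $R_j$ gives $\widetilde{\mathbb P}(\sup_j|\widetilde\nu(R_j)|>y)\le2e^{-2y^2}$. Together with Proposition 4.1 for $\widetilde P$, this shows that $\widetilde{\mathbb E}W\le2+\sqrt2c_\star<7$.

By Euclidean duality, $W/\sqrt3$ is a supremum of $|\widetilde\nu(u)|$ over functions with $|u|\le\mathbf 1_R$. For $x\le10\lambda^2$, inequality (3) therefore gives, with probability at least $1-e^{-x}$,

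$$W\le7+\big(\sqrt{18\eta}+o(1)\big)\sqrt x\le7+\sqrt x/7.$$

On this event, $2W^2\le196+x/10$. Since $H_2\le\lambda^2$ always, we conclude that $\widetilde{\mathbb P}(H_2>196+y)\le e^{-10y}$ for all $y\ge0$. Combining this with (8),

$$\widetilde{\mathbb P}(H>196+y)\le\widetilde{\mathbb P}(H_1>\tfrac45y)+\widetilde{\mathbb P}(H_2>196+\tfrac15y)\le Ce^{-6y/5}.$$

Thus $\widetilde{\mathbb E}e^H\le C$, and (7) completes the proof. ∎

**Corollary 4.3:** ***(Resolution-free radii).*** Let $s=2$ and $\delta\in(0,1)$. For every density and every $N$,

$$\mathbb P\Big(f_0+\dots+f_j\le\frac{2^{dj}}N\big(\chi(\delta)+\ln C_0\big)\ \text{ for all }j\ge0\Big)\ge1-\delta. \tag{9}$$

Conversely, $\liminf_{N\to\infty}N2^{-dj}\varepsilon_j^\star(\delta)\ge\chi(\delta)$ for each $j\ge1$.

*Proof:* The first claim follows from (5), Theorem 4.2, and $C_0\mathsf Q(\chi(\delta)+\ln C_0)\le\delta$. For the second, let $\rho$ be uniform on two children $A,B$ of one cell of $\mathcal D_{j-1}$. Then $V_{j-1}=0$, so (5) gives $N2^{-dj}f_j=2\nu(A)^2$. This converges in law to $G^2/2$. ∎

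**Remark 4.4:** ***(Choosing the resolution from the data).*** The event in (9) does not involve $J$. The resolution can therefore be selected after seeing the samples, with no loss of confidence. When a numerical radius is needed, (6) allows $\chi(\delta)+\ln C_0$ to be replaced by $(3.2+\sqrt L)^2$. That radius is also independent of $J$, although it exceeds (1) for moderate $J$. □

## V. Probabilistic guarantees for $1<s<2$

Here the typical error comes from many cells of small mass, while large deviations come from a few cells of large mass. These involve different coordinates, so their $s$th powers add. The effect resembles the single-big-jump principle for heavy-tailed sums [13].

We first normalize the coefficients. Let $m\equiv m_j$ be the number of cells supporting the functions in $f_j$, so that $m_0=\prod_l\ell_l$ and $m_j=2^{d(j-1)}m_0$ for $j\geq1$. Put $b_0:=1$ and $b_j:=(2^d-1)^{1/s}2^{d(j-1)/2}$. Let $Y(x)$ be the vector of values of these functions at $x$, divided by $b_j$.

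The coordinates of $Y$ form $m$ blocks, one per cell, of a common size $n$. Each coordinate in block $I$ has the form $n^{-1/s}g$ with $|g|=\mathbf 1_I$. In particular, $\|Y(x)\|_s=1$. Define

$$Z:=\|\nu(Y)\|_s=\frac{\sqrt N}{b_j}f_j^{1/s},\qquad\sigma^2:=\max_{\|u\|_{s'}\le1}\operatorname{Var}\langle u,Y(X_1)\rangle\le1.$$

Let $q_\rho(\delta)$ be the smallest $q$ with $\mathbb P(Z\le q)\ge1-\delta$, and let $q^\star(\delta):=\sup_\rho q_\rho(\delta)$. Then

$$\varepsilon_j^\star(\delta)=\big(b_j\,q^\star(\delta)/\sqrt N\big)^s.$$

For a family $\mathcal S$ of cells, $Z_{\mathcal S}$ and $\sigma_{\mathcal S}$ denote $Z$ and $\sigma$ computed from the blocks in $\mathcal S$ only.

**Proposition 5.1:** ***(Expected discrepancies and variances).*** Let $s\in[1,2)$, and let $\mathcal S$ consist of $k$ cells with total mass $\theta$ and largest mass $\bar p$. Then:

1. $(\mathbb EZ_{\mathcal S}^s)^{1/s}\le\min\{\sqrt\theta\,k^{1/\kappa},\,2N^{1/\kappa}\}$.
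2. $\sigma_{\mathcal S}^2\le\min\{\theta,\,\bar p^{\,1-2/\kappa}\}$.
3. $\operatorname{Var}Z_{\mathcal S}\le1$ and $(\mathbb EZ_{\mathcal S}^s)^{1/s}\le\mathbb EZ_{\mathcal S}+1$.
4. If $j\ge1$, some density has $\sigma\ge1/2$. If also $m\le N$, the uniform density has $(\mathbb EZ^s)^{1/s}\ge m^{1/\kappa}/2$.

*Proof:* 1) If $|g|=\mathbf 1_I$, then $\mathbb E|\nu(g)|^s\le p_I^{s/2}$. Hölder's inequality gives $\mathbb EZ_{\mathcal S}^s\le\sum_{I\in\mathcal S}p_I^{s/2}\le\theta^{s/2}k^{s/\kappa}$. For the other bound, symmetrize and use $\mathbb E|\sum_i\epsilon_ia_i|^s\le\sum_i|a_i|^s$ in each coordinate. This gives $\mathbb EZ^s\le2^sN^{1-s/2}$.

2) On cell $I$ we have $|\langle u,Y\rangle|\le\|u_I\|_{s'}$, where $u_I$ is the corresponding block of $u$. Since $2/s'+2/\kappa=1$, the variance is at most $\sum_{I\in\mathcal S}p_I\|u_I\|_{s'}^2\le\|(p_I)_{I\in\mathcal S}\|_{\kappa/2}$. This implies both bounds.

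3) Changing one sample changes $Z_{\mathcal S}$ by at most $2/\sqrt N$, so its variance is at most one. The second claim follows since $s\le2$.

4) The values of $Y$ on two children of a cell are at $s$-distance at least one. Putting mass $1/2$ on each gives $\sigma\ge1/2$. Under the uniform density, each coordinate function $g$ has $\mathbb E\nu(g)^2=1/m$ and $\mathbb E\nu(g)^4\le3/m^2+1/(mN)\le4/m^2$. Hölder's inequality gives $\mathbb E|\nu(g)|\ge m^{-1/2}/2$, and hence $\mathbb EZ^s\ge m(m^{-1/2}/2)^s$. ∎

**Theorem 5.2:** ***(Coefficient concentration).*** Fix $s\in(1,2)$ and let

$$r_\rho(x):=\big(\mathbb EZ^s+(2x\sigma^2)^{s/2}\big)^{1/s}.$$

(i) For all $d,\boldsymbol\ell,\rho,j,N$ and $\delta\in(0,1)$, with $x:=\ln(2/\delta)$,

$$q_\rho(\delta)\le\min\Big\{r_\rho(x),\ \big(m+(2x)^{\kappa/2}\big)^{1/\kappa}\Big\}+2(2x)^{1/\kappa}+\frac{8\sqrt x}{N^{1/(2s')}}+\frac{12x}{\sqrt N}.$$

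(ii) If $L\to\infty$ and $L/N\to0$, then, uniformly in $d,\boldsymbol\ell,\rho$, and $j$,

$$q_\rho(\delta)=r_\rho(L)+o(\sqrt L).$$

*Proof:* (i) Let $\mathcal H$ be the family of cells with mass greater than $1/(2x)$. Let $\theta$ be their total mass and $\mathcal L$ the remaining cells. Put

$$a:=(2x)^{1/\kappa},\qquad w:=4\sqrt x\,N^{-1/(2s')}+6x/\sqrt N.$$

The family $\mathcal H$ has fewer than $2x$ cells, so Proposition 5.1 gives

$$(\mathbb EZ_{\mathcal H}^s)^{1/s}\le a,\qquad\sigma_{\mathcal L}\sqrt{2x}\le a. \tag{10}$$

It also gives $\mathbb EZ/\sqrt N\le2N^{-1/s'}$, so the last two terms of (3) sum to at most $w$. Apply (3) to both families. With probability at least $1-\delta$,

$$Z_{\mathcal H}\le\sigma_{\mathcal H}\sqrt{2x}+a+w,\qquad Z_{\mathcal L}\le\mathbb EZ_{\mathcal L}+a+w.$$

Since $Z^s=Z_{\mathcal H}^s+Z_{\mathcal L}^s$, the triangle inequality for the $s$-norm on $\mathbb R^2$ yields

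$$q_\rho(\delta)\le\big(\mathbb EZ_{\mathcal L}^s+(2x\sigma_{\mathcal H}^2)^{s/2}\big)^{1/s}+2(a+w). \tag{11}$$

The first term is at most $r_\rho(x)$. By Proposition 5.1 and Hölder's inequality, its $s$th power is also at most

$$(1-\theta)^{s/2}m^{s/\kappa}+\theta^{s/2}(2x)^{s/2}\le\big(m+(2x)^{\kappa/2}\big)^{s/\kappa}.$$

(ii) Since $\kappa>2$, we have $a+w=o(\sqrt L)$. Also, $r_\rho(x)-r_\rho(L)\le\sqrt{2x}-\sqrt{2L}=o(1)$. The upper bound thus follows from (i).

For the lower bound, combine the lower tail in (3) with (10) and part 3 of Proposition 5.1. With probability at least $1-\delta/2$,

$$Z_{\mathcal L}\ge\mathbb EZ_{\mathcal L}-a-w\ge(\mathbb EZ^s)^{1/s}-2a-w-1. \tag{12}$$

Fix $\tau\in(0,1)$. We claim that, once $L$ and $N/L$ are large enough in terms of $\tau$,

$$\mathbb P\big(Z_{\mathcal H}\ge(\sigma_{\mathcal H}-\tau)\sqrt{2L}\big)>2\delta. \tag{13}$$

This is trivial if $\sigma_{\mathcal H}\le\tau$. Otherwise, apply (4) with $y=(1-\tau)\sqrt{2L}$ to a function $\langle u,Y\rangle$ that attains $\sigma_{\mathcal H}$. Since $\sigma_{\mathcal H}\le1$, the probability in (13) is at least $\delta^{1-\tau}>2\delta$.

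The events in (12) and (13) hold together with probability greater than $\delta$. On their intersection, (10) and $\sigma_{\mathcal H}\ge\sigma-\sigma_{\mathcal L}$ give $Z\ge r_\rho(L)-\tau\sqrt{2L}-o(\sqrt L)$. Since $\tau$ is arbitrary, the claim follows. ∎

Part (ii) is uniform in $\rho$, so it can be maximized over any class of densities, including those with the prior bounds considered in [4]. We now maximize it over all densities.

For $j\ge1$ and $\theta\in[0,1]$, define

$$v(\theta):=\max\big\{\theta\,\mathbb E\xi^2-\theta^2(\mathbb E\xi)^2\big\},$$

where the maximum is over $\xi=\langle u,Y(X)\rangle$ with $\|u\|_{s'}\le1$ and $X$ having any density. It is attained because $Y$ takes finitely many values. For fixed $u$ and $\mathbb E\xi$, the second moment is largest when $\xi$ takes only its two extreme values. Hence $X$ and $u$ may be supported on two cells. For $m\ge2$, it follows that $v$ depends only on $d$ and $s$.

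**Corollary 5.3:** ***(Optimal distribution-free radius).*** Fix $d$ and $s\in(1,2)$. Let $j\ge1$ and $m\ge3$, and suppose that $L\to\infty$ and $(m+L)/N\to0$. Then

$$\varepsilon_j^\star(\delta)\sim\frac{b_j^s}{N^{s/2}}\max_{\theta\in[0,1]}\Big\{\gamma_s(1-\theta)^{s/2}m^{1-s/2}+\big(2Lv(\theta)\big)^{s/2}\Big\}. \tag{14}$$

*Proof:* Since $v(1)\ge1/4$, the maximum is at least a constant multiple of $m^{1-s/2}+L^{s/2}$. Errors of smaller order can therefore be ignored.

Uniformly over functions $|g|\le1$, with $\varsigma^2$ denoting the variance of $g$,

$$\mathbb E|\nu(g)|^s=\gamma_s\varsigma^s+o(\varsigma^s+m^{-s/2}). \tag{15}$$

Indeed, if $N\varsigma^2\ge\sqrt{N/m}$, this follows from Lyapunov's central limit theorem and uniform integrability, as $s<2$. Otherwise, both $\mathbb E|\nu(g)|^s$ and $\gamma_s\varsigma^s$ are at most $\varsigma^s\le(Nm)^{-s/4}=o(m^{-s/2})$.

For the upper bound, we use (11). Summing (15) over the coordinates gives $\mathbb EZ_{\mathcal L}^s\le(\gamma_s(1-\theta)^{s/2}+o(1))m^{1-s/2}$. Conditioning on the sample lying in a cell of $\mathcal H$ shows that $\sigma_{\mathcal H}^2\le v(\theta)$.

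For the lower bound, take a maximizing $\theta$. Place mass $\theta$ on two cells so as to attain $v(\theta)$, and spread the rest uniformly over the other $m-2$ cells. Then $\sigma^2\ge v(\theta)$. On those other cells $\varsigma^2=(1-\theta)/(m-2)$, so (15) gives

$$\mathbb EZ^s\ge\big(\gamma_s(1-\theta)^{s/2}-o(1)\big)m^{1-s/2}-O(1).$$

Theorem 5.2(ii) now gives the result. ∎

As for $s=2$, covering all scales costs nothing to leading order.

**Corollary 5.4:** ***(Simultaneous guarantees).*** Fix $s\in(1,2)$ and let $\delta_j:=\delta/((j+1)(j+2))$. With probability at least $1-\delta$, we have $f_j\le\varepsilon_j^\star(\delta_j)$ for all $j\ge0$. If $L\to\infty$ and $L/N\to0$, then $\varepsilon_j^\star(\delta_j)\sim\varepsilon_j^\star(\delta)$, uniformly over the scales $j\ge1$ with $m_j\le N$.

*Proof:* The first claim is a union bound. Let $L_j:=\ln(1/\delta_j)$. If $m_j\le N$, then $j\le1+\log_2N$, so $L_j/N\to0$. Theorem 5.2(ii) gives

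$$0\le q^\star(\delta_j)-q^\star(\delta)\le\sqrt{2(L_j-L)}+o(\sqrt{L_j}).$$

By the same theorem and part 4 of Proposition 5.1, $q^\star(\delta)$ is at least a constant multiple of $\sqrt L+2^{(j-1)/\kappa}$. Since $L_j-L\le2\ln(j+2)$, the difference is $o(q^\star(\delta))$ uniformly in $j$. ∎

## VI. Ambiguity sets on an interval

To illustrate the results, take $d=1$, the setting of the roadside assistance problem in [4]. Here $v(\theta)=\theta$, because $|\xi|\le1$ and $\xi$ can be a uniform sign. Assume the conditions of Corollary 5.3 and $m\to\infty$. Put $A:=\gamma_s^{1/s}m^{1/\kappa}$ and $B:=\sqrt{2L}$. The equality case of Hölder's inequality turns (14) into

$$\varepsilon_j^\star(\delta)\sim\Big(\frac{2^{j-1}}N\Big)^{s/2}\big(A^\kappa+B^\kappa\big)^{s/\kappa}.$$

The table compares this with the classical bounds on $Z$, to leading order, even granting them the exact mean. The second row follows by evaluating (3) on the densities used in the proof of Corollary 5.3.

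| Method | Bound on $Z$ | Relative sample size for a given radius, at $A=B$ |
|---|---|---|
| Bounded differences | $A+B$ | $2^{3-2/s}$ |
| Inequality (3), maximized over densities | at least $(A^2+B^2)^{1/2}$ | at least $2^{2-2/s}$ |
| Corollary 5.3 | $(A^\kappa+B^\kappa)^{1/\kappa}$ | $1$ |

For $s=3/2$, the two factors are about $3.17$ and $1.59$.

**Remark 6.1:** ***(The dependence on $m$ is necessary).*** For $d=1$ and $j\ge1$, Theorem 5.2 of [4] asserts that $Z^s\le1+s2^{s-1}\sqrt{2L}\,N^{(s-1)/2}$ with probability at least $1-\delta$. Take the uniform density, a fixed $\delta$, and $N=m\to\infty$. Parts 3 and 4 of Proposition 5.1 show that $Z^s\ge3^{-s}N^{1-s/2}$ with probability tending to one. For $1\le s<3/2$, the coverage of the stated radius therefore tends to zero. □

## VII. Conclusions

We have sharpened the coefficient concentration result that underlies Haar wavelet ambiguity sets. For $s=2$, one Gaussian quantile plus a universal constant controls every scale at every sample size. For $1<s<2$ and $1\ll\ln(1/\delta)\ll N$, we identified the leading term of the optimal radius at each wavelet scale. The best constant in Theorem 4.2 remains open, as does the extension to smoother wavelets, whose overlapping supports break the sign symmetry used in Proposition 4.1.
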